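# Domain of Attraction Boundaries of Three-Machine Power Systems Can Have Arbitrarily Many Faces

Claude

*Autonomous unpublished manuscript*

## Abstract

A power system recovers from a fault when its post-fault state lies in the domain of attraction of the operating point. Wu, Zhang, Zhu, Liu, Lin and Tang proved, under five assumptions A1–A5, that the boundary of this domain is the closure of the union of the stable manifolds of its 1-saddles and index-one periodic orbits. Their algorithms compute these manifolds, which we call faces, one at a time. This paper asks how many faces there can be in their reduced model of $n$ machines and a reference machine. There are at most $\binom{2n}{n}$ if the network is lossless or $n\le2$. We prove that lossy networks admit no bound for any $n\ge3$. For every sufficiently small $\tau>0$ and every $K$, we construct an open set of three-machine systems, with all conductance-to-susceptance ratios close to $\tau$, that satisfy A1–A5. Their boundary is a topological sphere containing exactly two equilibria and at least $K$ index-one periodic orbits, none of which can be omitted. The examples are heavily loaded and weakly tied to the reference machine. The faces persist in the second-order swing model when inertia and damping are scaled up sufficiently.

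**Keywords:** Synchronous generator systems, Domain of attraction boundary, Periodic orbit, Stable manifold, Transfer conductance, Averaging

## 1 Introduction

Transient stability analysis asks whether a power system returns to its operating point after a large disturbance. The states from which it does form the domain of attraction (DOA). A description of the DOA boundary therefore settles the question for all disturbances at once.

The geometric description goes back to Chiang, Hirsch and Wu [2], with corrected hypotheses due to Fisher and Hiskens [3]. It expresses the boundary as the union of the stable manifolds of the equilibria and periodic orbits on it. Wu et al. [1] added a topological assumption under which the elements of index one suffice. They locate 1-saddles by the gentlest ascent dynamics, locate periodic orbits by an adjoint method, and grow one face of the boundary from each. The cost of this approach depends on the number of faces. The assumptions make that number finite but do not bound it.

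For equilibria, bounds are known. Baillieul and Byrnes [4] showed that a lossless network has at most $\binom{2n}{n}$ nondegenerate equilibria modulo $2\pi$, and the bound also holds with losses [5]. Wang and Chiang [6] gave upper and lower bounds for the number of equilibria on the DOA boundary of spatially periodic systems. Complicated dynamics is also known: chaos in power system models is surveyed in [7], and fractal basin boundaries have been observed numerically in rings of phase oscillators [8]. Chaotic invariant sets on the boundary are excluded by the assumptions of [1], so they say nothing about the number of faces under those assumptions.

Outside power systems, Bobieński and Żołądek [9] constructed a polynomial vector field with infinitely many limit cycles on an invariant surface. Ferragut, Llibre and Pantazi [10] gave polynomial examples with infinitely many limit cycles in $\mathbb R^3$. In those works the vector field can be designed freely, and the cycles need not lie on the boundary of one DOA.

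This paper shows that the description in [1] cannot be supplemented by any bound on the number of faces in terms of the number of machines. The number is unbounded already for three machines, with arbitrarily small losses, on open sets of parameters, and with all assumptions of [1] satisfied. The result is sharp in two respects: the number is bounded for two machines, and it is bounded for each number of machines when losses vanish. We know of no earlier proof of unboundedness for a power system model of fixed size.

The construction starts from a reversible chain of three machines with a family of closed orbits. Along a large orbit the machines together advance by many turns relative to the reference and then come back. Weak lines to the reference produce a drift across the family whose sign alternates as the amplitude grows. Several ingredients have precedents. Reversibility of oscillator chains was studied in [11], and our scaling limit contains the isochronous oscillator of [12]. Oscillating averaged integrals produce many cycles in [9] and, in optomechanics, in [13]. The main work here is to realize this mechanism with admissible line parameters and to determine the entire boundary.

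Section 2 recalls the model. Section 3 defines faces, proves the upper bounds and states the main theorem. Section 4 constructs the systems and analyzes their averaged equations. Section 5 proves the main theorem and two extensions, and Section 6 concludes.

## 2 Multi-Machine Power System Model

As in [1], an $n$-machine system consists of $n$ machines with angles $\delta\in\mathbb R^n$ and a reference machine with angle $\delta_{n+1}=0$. Put

$$f_i(\delta)=\frac{\pi f_{\rm n}}{H_i}\Big(P_{{\rm m}i}-\sum_{j=1}^{n+1}E_iE_j\big(G_{ij}\cos(\delta_i-\delta_j)+B_{ij}\sin(\delta_i-\delta_j)\big)\Big).$$

Here $f_{\rm n}>0$ is the nominal frequency, $H_i>0$ are inertia constants, $E_i>0$ are voltages and $P_{{\rm m}i}$ are mechanical powers. The conductance and susceptance matrices $G$ and $B$ are symmetric. The network is *lossless* if $G_{ij}=0$ for all $i\ne j$.

If the damping coefficients $D_i$ have a common ratio $\eta=D_i/(2H_i)>0$, the swing model is

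$$\ddot\delta+\eta\dot\delta=f(\delta).\tag{2.1}$$

The computations of [1] concern the reduced model

$$\dot\delta=f(\delta),\tag{2.2}$$

which is also our main object.

We do not translate the operating point $p$ to the origin. The state space of (2.2) is $\mathbb R^n$, and $\mathcal A(p)$ denotes the DOA of $p$. A periodic orbit always means an orbit that is closed in $\mathbb R^n$. Orbits that close only modulo $2\pi$ are unbounded, and assumption A2 below excludes them from the boundary.

## 3 Faces of the Domain of Attraction Boundary

A critical element is an equilibrium or a periodic orbit. The index of a hyperbolic critical element $Y$ is the codimension of its stable manifold $W^s(Y)$. For an asymptotically stable equilibrium $p$, the assumptions of [1] are as follows.

- **A1.** In some open neighborhood of $\partial\mathcal A(p)$, the nonwandering set is a finite union of critical elements.
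- **A2.** Forward orbits on $\partial\mathcal A(p)$ are bounded.
- **A3.** The critical elements on $\partial\mathcal A(p)$ are hyperbolic.
- **A4.** Their stable and unstable manifolds intersect transversely.
- **A5.** Some homeomorphism of $\mathbb R^n$ maps $\partial\mathcal A(p)$ onto an embedded hypersurface, and maps each of these stable manifolds onto an immersed submanifold of the same dimension.

**Theorem 3.1** ([3]; [1, Theorems 3.1 and 3.2]). *Under A1–A4, $\partial\mathcal A(p)$ is the union of the stable manifolds of the critical elements on it. Under A1–A5, it is the closure of the union of the stable manifolds of those with index one.*

Let $Y$ be a hyperbolic critical element of index one. We call $W^s(Y)$ a *face* if $\partial\mathcal A(p)$ coincides near $Y$ with the local stable manifold of $Y$. By invariance under the flow, a face is a relatively open subset of the boundary.

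Under A1–A5, every index-one element on the boundary gives a face. Indeed, its local stable manifold is an $(n-1)$-manifold inside the $(n-1)$-manifold $\partial\mathcal A(p)$, so it is relatively open by invariance of domain. Distinct stable manifolds are disjoint. Hence the second statement of Theorem 3.1 becomes false if any index-one element is omitted.

The following upper bounds are short consequences of the known count of equilibria; compare [6].

**Theorem 3.2.** *Let $p$ be an asymptotically stable equilibrium of (2.2). At most $\binom{2n}{n}$ faces come from equilibria. If the network is lossless or $n\le2$, there are at most $\binom{2n}{n}$ faces in total.*

*Proof.* With $x_j=e^{i\delta_j}$ and $y_j=e^{-i\delta_j}$, the equations $f=0$ and $x_jy_j=1$ are $2n$ equations of bidegree $(1,1)$. The two-homogeneous Bézout theorem gives at most $\binom{2n}{n}$ nondegenerate equilibria modulo $2\pi$ [4, 5]. A small generic change of $P_{\rm m}$ preserves the 1-saddles and makes every equilibrium nondegenerate. By the Poincaré–Hopf theorem on the torus, $\det Df$ then takes each sign equally often. It has the same sign at all 1-saddles, so there are at most $\frac12\binom{2n}{n}$ of them modulo $2\pi$.

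If $Y$ gives a face, one side of its local stable manifold lies in $\mathcal A(p)$. For a 1-saddle, one of its two unstable orbits therefore converges to $p$. Translating the saddle by a vector in $2\pi\mathbb Z^n$ translates the limits of these orbits. So at most two translates give faces, which proves the first claim.

A lossless system is a gradient system and has no periodic orbits. Neither has a system with $n=1$. Let $n=2$, and suppose that a periodic orbit $\gamma$ gives a face. Then $\mathcal A(p)$ contains a one-sided collar of $\gamma$. Since $\mathcal A(p)$ is connected, simply connected and disjoint from $\gamma$, it is the inside of $\gamma$. In this case there is only one face. ∎

For $n=2$ the bound is six, the number found numerically in the two-machine experiment of [1]. Our main result is that nothing similar holds for three machines.

**Theorem 3.3.** *There is $\tau_0>0$ with the following property. For every $\tau\in(0,\tau_0)$, every $\rho>0$ and every integer $K\ge1$, there is a nonempty open set of parameters of (2.2) with $n=3$ for which:*

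1. *$B_{ij}>0$ and $|G_{ij}/B_{ij}-\tau|<\rho$ for all $1\le i<j\le4$;*
2. *there is a hyperbolic, asymptotically stable equilibrium $p$ satisfying A1–A5;*
3. *$\partial\mathcal A(p)$ is a topological sphere containing exactly two equilibria and at least $K$ periodic orbits of index one.*

*In particular, the boundary has at least $K$ faces.*

The proof occupies Sections 4 and 5.1.

## 4 Construction of the Three-Machine Systems

### 4.1 An Integrable Chain and Its Perturbation

Besides $\tau$, the construction uses a real parameter $\nu$ and small positive parameters $\kappa,h,\epsilon$. Take $E_i=1$, $H=\pi f_{\rm n}(1,1,2)$ and $G_{ii}=0$. Let $f^0$ be the vector field (2.2) with

$$B_{13}=B_{23}=1,\qquad G_{13}=G_{23}=\tau,\qquad P_{\rm m}=(P,-P,0),\qquad P=1+\tfrac12h^2,$$

and no other lines. Adding the same constant to $P_{{\rm m}i}$ and $G_{ii}$ does not change the field, so the mechanical powers could also be made positive.

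Put $\alpha=\arctan\tau$ and

$$\theta=\big(\delta_1+\alpha-\tfrac\pi2,\ \delta_2+\alpha+\tfrac\pi2,\ \delta_3+\alpha\big),\qquad \theta_{ij}=\theta_i-\theta_j.$$

Then $f^0$ reads

$$\begin{aligned}\dot\theta_1&=P-\cos\theta_{13}+\tau\sin\theta_{13},\\ \dot\theta_2&=-P+\cos\theta_{23}-\tau\sin\theta_{23},\\ 2\dot\theta_3&=\cos\theta_{13}+\tau\sin\theta_{13}-\cos\theta_{23}-\tau\sin\theta_{23}.\end{aligned}$$

In the variables $u=\frac12(\theta_1-\theta_2)$, $s=\frac12(\theta_1+\theta_2)-\theta_3$ and $\varphi=\frac14(\theta_1+\theta_2+2\theta_3)$, this becomes

$$\dot u=P-(\cos s-\tau\sin s)\cos u,\qquad \dot s=2\sin s\sin u,\qquad \dot\varphi=\tau\cos s\sin u.\tag{4.1}$$

To define the perturbation, let

$$F_0(x)=\frac{\sqrt3}2-\sin x,\qquad g_0(x)=\frac{\tau(3\sin x+2\tau\cos x)}{9+4\tau^2},$$

and put $F=F_0-\frac23\tau\kappa$ and $g=g_0-\frac43\kappa$. The function $g_0$ is chosen so that

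$$3g_0-2\tau g_0'=\tau F_0''.\tag{4.2}$$

Our system is

$$f=f^0+\epsilon h\,(f^1+f^2),\tag{4.3}$$

where, in the coordinates $\theta$,

$$\begin{aligned}f^1&=\Big(F(\theta_1),\ F(\theta_2),\ F(\theta_3)+\frac{h^2}{2\tau}g(\theta_3)\Big)+\nu\Big(\sin\theta_{13},\ \sin\theta_{23},\ \frac{\sin\theta_{13}+\sin\theta_{23}}2\Big),\\ f^2&=h^{-1}(-\cos\theta_1,\ \cos\theta_2,\ 0).\end{aligned}$$

The field (4.3) has the form (2.2). The term containing $\nu$ replaces $G_{13}$ and $G_{23}$ by $\tau+\epsilon h\nu$ and $\tau-\epsilon h\nu$. The constant terms change $P_{\rm m}$. The remaining terms are lines to the reference machine.

A line from machine $j$ to the reference, with positive susceptance and ratio $\tau$, contributes a positive multiple of $-\sin(\delta_j+\alpha)$. For $j=1,2,3$ this equals $-\cos\theta_1$, $\cos\theta_2$ and $-\sin\theta_3$. These are the leading terms of the three lines as $h\to0$. Hence, for bounded $\nu$, $\epsilon\le1$ and small $h$,

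$$B_{ij}>0,\qquad G_{ij}/B_{ij}=\tau+O(h)\qquad\text{for all }i<j,\ (i,j)\ne(1,2).\tag{4.4}$$

The line between machines 1 and 2 will be added at the end.

### 4.2 The Averaged System

Set $u=hX$ and $s=-h^2S/(2\tau)$ with $S>0$, and use $ht$ as time. The field becomes $h^{-1}f^0+\epsilon(f^1+f^2)$. By Taylor expansion, $h^{-1}f^0$ and $f^1$ extend smoothly to $h=0$ in the coordinates $(X,S,\varphi)$. The limit of $h^{-1}f^0$ is

$$\dot X=\tfrac12(1+X^2-S),\qquad \dot S=2XS,\qquad \dot\varphi=\tau X.\tag{4.5}$$

The limit of $f^1$ has components

$$f^1_X=(F'+\nu)X,\qquad f^1_S=F'S-\tau F''X^2+g,\qquad f^1_\varphi=F,\tag{4.6}$$

with $F$ and $g$ evaluated at $\varphi$.

Define

$$q=S^{-1/2},\qquad C=\tfrac12q(1+X^2+S),\qquad \psi=\varphi+\tau\log q,\qquad w=q-C+iqX.$$

Then $(w,\psi)\in\mathbb C\times\mathbb R$ are global coordinates and $C^2=1+|w|^2$. Along (4.5), $C$ and $\psi$ are constant, and

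$$\dot q=-qX,\qquad \ddot q=C-q,\qquad \dot q^2=2Cq-q^2-1,\qquad \dot w=iw.\tag{4.7}$$

Thus (4.5) is the rotation field $\partial_\vartheta$, where $\vartheta=\arg w$, and $q=C+|w|\cos\vartheta$. Write $\langle\cdot\rangle$ for the mean over $\vartheta$. We have

$$\langle q\rangle=C,\qquad\langle q^2\rangle=\tfrac12(3C^2-1),\qquad\langle 1/q\rangle=1,\qquad\langle\dot q^2/q\rangle=C-1.$$

The mean rates of change of $\psi$ and $C$ under (4.6) are

$$\mathcal M_\psi=\big\langle f^1_\varphi-\tfrac\tau2q^2f^1_S\big\rangle,\qquad \mathcal M_C=\big\langle qXf^1_X+\tfrac12(q-Cq^2)f^1_S\big\rangle.$$

For any smooth function $v(\varphi)$, the time derivatives of $v\dot q$ and $vq\dot q$ along (4.5) have mean zero. By (4.7), this gives

$$\langle v\,(C-q)\rangle=\tau\langle v'\dot q^2/q\rangle,\qquad \langle(3v-2\tau v')\dot q^2\rangle=\langle v\,(q^2-1)\rangle.\tag{4.8}$$

First let $\kappa=0$. Equation (4.2) and the second identity in (4.8), with $v=g_0$, give $\langle q^2f^1_S\rangle=\langle F_0'+g_0\rangle$. Since $1/q-C=(C-q)-\dot q^2/q$, the first identity then gives

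$$\begin{aligned}\langle(q-Cq^2)f^1_S\rangle&=\langle(F_0'-g_0)(C-q)\rangle-\langle(F_0'+\tau F_0'')\dot q^2/q\rangle\\&=-\langle(F_0'+\tau g_0')\dot q^2/q\rangle.\end{aligned}$$

The terms containing $\kappa$ add $\tau\kappa(C^2-1)$ to $\mathcal M_\psi$ and $\kappa C(C^2-1)$ to $\mathcal M_C$. Therefore

$$\mathcal M_\psi=\langle a(\varphi)\rangle+\tau\kappa(C^2-1),\qquad \mathcal M_C=\langle b(\varphi)\dot q^2/q\rangle+\kappa C(C^2-1),$$

where

$$\begin{aligned}a&=F_0-\tfrac\tau2(F_0'+g_0)=\tfrac{\sqrt3}2+\operatorname{Re}(a_1e^{i\varphi}),& a_1&=i+O(\tau),\\ b&=\nu+\tfrac12F_0'-\tfrac\tau2g_0'=\nu+\operatorname{Re}(b_1e^{i\varphi}),& b_1&=-\tfrac12+O(\tau).\end{aligned}$$

Now put

$$\ell=\log C,\qquad \xi=\psi-\tau\ell,\qquad z=1/C,\qquad m=\sqrt{1-z^2},\qquad k=\kappa C(C+1).$$

Then $\varphi=\xi-\tau\log(1+m\cos\vartheta)$. The averaged system on the half-plane $\ell\ge0$ is

$$\dot\xi=U:=\bar a-\tau(1-z)\bar b,\qquad \dot\ell=V:=(1-z)(\bar b+k),\tag{4.9}$$

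with

$$\bar a=\tfrac{\sqrt3}2+\operatorname{Re}\big(a_1e^{i\xi}L_0(z)\big),\qquad \bar b=\nu+\operatorname{Re}\big(b_1e^{i\xi}L_1(z)\big),$$

$$L_0=\big\langle(1+m\cos\vartheta)^{-i\tau}\big\rangle,\qquad L_1=(1+z)\big\langle\sin^2\vartheta\,(1+m\cos\vartheta)^{-1-i\tau}\big\rangle.$$

Let $Z$ be the average of (4.6) over rotations, with its $\partial_\vartheta$ component removed. It is a smooth rotation-invariant field in the coordinates $(w,\xi)$, and it induces (4.9). We call the line $\ell=0$ the *axis*.

**Lemma 4.1.** *Fix $\tau,\nu,\kappa$, a compact set $N\subset\mathbb C\times\mathbb R$ and $\sigma>0$. For all sufficiently small $h$, and then all sufficiently small $\epsilon$, there is a smooth chart whose range contains a neighborhood of $N$ and in which (4.3) is a positive function times*

$$\partial_\vartheta+\epsilon(Z+\mathcal E),\qquad \|\mathcal E\|_{C^1(N)}<\sigma.\tag{4.10}$$

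*Proof.* System (4.1) has two first integrals that are even in $u$. One is

$$\psi_h=\varphi-\tfrac\tau2\log(-2\tau h^{-2}\sin s).$$

For the other, put $Q=2(1-\cos u)/h^2$. By (4.1), $Q$ satisfies a linear differential equation in $S$ with coefficients smooth in $h$. At $h=0$ it reads $dQ/dS=(1+Q-S)/(2S)$. Let $2C_h-2$ be the value at $S=1$ of the solution through the given point. Both integrals are smooth in $h$, and at $h=0$ they equal $\psi$ and $C$.

The function $C=\sqrt{1+|w|^2}$ has a single critical point, which is nondegenerate. Apply the Morse lemma with a parameter and continue the resulting coordinate outward along gradient lines. On any given disc this yields a coordinate $w_h$, smooth in $h$, with $w_0=w$ and $C_h=\sqrt{1+|w_h|^2}+\text{const}$. In the chart $(w_h,\psi_h)$ the field $h^{-1}f^0$ is tangent to the circles of rotation. It therefore equals $\omega_h\partial_\vartheta$, with $\omega_h$ smooth and $\omega_0=1$.

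Fix a small $h$ and divide the field by $\omega_h$. First-order averaging [14] gives a change of coordinates $\mathrm{id}+O(\epsilon)$ that brings it to

$$\partial_\vartheta+\epsilon(Z_h+\tilde\omega\,\partial_\vartheta)+O(\epsilon^2).$$

Here the bracket is the average of $(f^1+f^2)/\omega_h$ over rotations, and $Z_h$ has no $\partial_\vartheta$ component. The remainder is estimated in $C^1$, with a constant depending on $h$. Division by $1+\epsilon\tilde\omega$ leaves $\partial_\vartheta+\epsilon Z_h+O(\epsilon^2)$.

The exchange $\theta_1\leftrightarrow\theta_2$, that is $u\mapsto-u$, reverses both $f^0$ and $f^2$ and preserves $C_h$ and $\psi_h$. Hence $dC_h(f^2)$ and $d\psi_h(f^2)$ have zero time integral over each of the closed orbits of $f^0$. So $f^2$ contributes nothing to $Z_h$. Since $f^1/\omega_h$ is smooth at $h=0$, we obtain $Z_h\to Z$ in $C^1(N)$ as $h\to0$. ∎

### 4.3 Equilibria of the Averaged System

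In the rest of Section 4, $\tau$ is sufficiently small and all constants in $O(\cdot)$ are absolute.

Expanding in powers of $m$ gives

$$L_0={}_2F_1\big(\tfrac{i\tau}2,\tfrac{1+i\tau}2;1;1-z^2\big),\qquad (1-z)L_1=\tfrac{1-z^2}2\,{}_2F_1\big(\tfrac{1+i\tau}2,1+\tfrac{i\tau}2;2;1-z^2\big).$$

In both functions the third parameter exceeds the sum of the first two by $\frac12-i\tau$. Gauss's connection formula [15, 15.3.6] therefore gives

$$L_0=A_0(z^2)+z^{1-2i\tau}\tilde A_0(z^2),\qquad (1-z)L_1=A_1(z^2)+z^{1-2i\tau}\tilde A_1(z^2).$$

The four coefficient functions are jointly analytic in their argument, in the unit disc, and in $\tau$ near $0$.

At $\tau=0$ we have $L_0=L_1=1$, and so $A_0=A_1=1$, $\tilde A_0=0$ and $\tilde A_1=-1$. For $z\le\frac12$ the coefficient functions are thus within $O(\tau)$ of these constants in $C^1$. Consequently

$$L_0(z)=L_0(0)+O(\tau z),\qquad (1-z)L_1(z)=L_1(0)-z^{1-2i\tau}+O(\tau z)\qquad(0<z\le\tfrac12).\tag{4.11}$$

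Since $|z-z^{1-2i\tau}|\le2\tau z|\log z|$, the same representation gives $L_j-1=O(\tau)$ and $zL_j'=O(\tau)$ on $(0,\frac12]$. These two estimates hold on $[\frac12,1]$ by smoothness in $(z,\tau)$. Hence, for $\nu=-\frac14+O(\tau)$,

$$U=\tfrac{\sqrt3}2-\sin\xi+O(\tau),\qquad \bar b=-\tfrac14-\tfrac12\cos\xi+O(\tau).\tag{4.12}$$

The errors are uniform on $\ell\ge0$, together with their first derivatives in $\xi$ and $\ell$. The estimate for $U$ also holds for $\bar a$.

**Lemma 4.2.** *For every $K\ge1$ there are $\kappa\in(0,\tau)$ and $\nu=-\frac14+O(\tau)$ such that all equilibria of (4.9) are nondegenerate, and at least $2K$ of them satisfy $\xi=\frac{2\pi}3+O(\tau)$, $\ell>0$ and $k<1$.*

*Proof.* The equation $\bar a=0$ does not involve $\nu$ or $\kappa$, and it has a solution $\xi=\chi(z)=\frac{2\pi}3+O(\tau)$. By (4.11), $\chi(z)=\chi(0)+O(\tau z)$. Put

$$\nu_*=-\operatorname{Re}\big(b_1e^{i\chi(0)}L_1(0)\big)=-\tfrac14+O(\tau).$$

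For $\nu=\nu_*$ and $z\le\frac12$, (4.11) gives, along $\xi=\chi(z)$,

$$\begin{aligned}\frac{1-z}{z}\,\bar b&=-\nu_*-\operatorname{Re}\big(b_1e^{i\chi(0)}z^{-2i\tau}\big)+O(\tau)\\&=\frac14+\frac12\cos\Big(\frac{2\pi}3+2\tau\ell\Big)+O(\tau).\end{aligned}\tag{4.13}$$

Thus $\bar b$ changes sign infinitely often along this curve. Choose a compact interval of positive $\ell$ containing $2K+1$ points at which its signs alternate.

The equilibria with $\ell>0$ are the common zeros of $\bar a+\tau(1-z)k$ and $\bar b+k$. Over the chosen interval, the first function vanishes on a curve that converges to $\xi=\chi(z)$ as $\kappa\to0$. For small $\kappa$ and for $\nu$ near $\nu_*$, the second function still has alternating signs on that curve. This gives $2K$ equilibria, and $k<1$ at all of them if $\kappa$ is small.

Fix such a $\kappa$. Where $U=0$, the Jacobian determinant of $(U,\bar b+k)$ with respect to $(\xi,\nu)$ is $\pm\frac12+O(\tau)$. By Sard's theorem, all equilibria with $\ell>0$ are nondegenerate for almost every $\nu$ near $\nu_*$. The equilibria on the axis do not move with $\nu$, and their eigenvalues are $U_\xi\ne0$ and $\bar b+2\kappa$. They exclude at most two further values of $\nu$. ∎

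### 4.4 Phase Portrait of the Averaged System

Fix $\kappa$ and $\nu$ as in Lemma 4.2. Put $d=\sqrt\tau$ and consider the rectangle

$$\mathcal N=\big\{|\xi-\tfrac\pi3|\le2\pi-d,\ \ \ell\ge0,\ \ k\le1\big\}.$$

Let $\Sigma^-,\Sigma^0,\Sigma^+\subset\mathcal N$ be the strips of half-width $d$ around $\xi=-\frac{4\pi}3,\frac\pi3,\frac{2\pi}3$. Outside the interiors of these strips, (4.12) shows that $U$ has the sign of $\frac{\sqrt3}2-\sin\xi$ and is comparable to it in size. Orbits therefore leave $\Sigma^\pm$ and enter $\Sigma^0$ through the vertical sides. We also have

$$U_\ell=O(\tau),\qquad |V_\xi|\le\tfrac12+O(\tau),\qquad V_\ell=z\bar b+2\kappa C^2+O(\tau),\qquad k\le2\kappa C^2\le2k.\tag{4.14}$$

**Theorem 4.3.** *System (4.9) has the following properties on $\mathcal N$.*

1. *The field points strictly outward on the three sides other than the axis.*
2. *The equilibria are hyperbolic. They are a sink $p$ on the axis, a saddle $c$ off the axis, and two chains $e_0^\pm,\dots,e_M^\pm$ with $M\ge2K$. In each chain only $e_0^\pm$ lies on the axis, saddles and sources alternate, and $e_M^\pm$ is a source.*
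3. *Every saddle has one unstable separatrix that converges to $p$ and one that leaves $\mathcal N$.*
4. *The stable separatrices of a saddle $e_j^\pm$ come from its neighbors in the chain. Those of $c$ come from $e_M^-$ and $e_M^+$.*
5. *The chain recurrent set consists of the equilibria.*

*Proof.* Part 1 follows from the sign of $U$ and from $\bar b>-1$. Below, $(\Delta\xi,\Delta\ell)$ denotes the difference of two solutions in a rectangle. We estimate its derivative by the mean value theorem.

**Step 1. The middle strip.** In $\Sigma^0$ we have $\bar b=-\frac12+O(d)$ and $U_\xi\le-\frac25$. The part $k\le\frac14$ is forward invariant, and $V\le-\frac15(1-z)$ there. Every orbit in it converges to the unique equilibrium $p$ on the axis, which is a hyperbolic sink.

In the rectangle $\frac14\le k\le1$ we have $z^2\le8\tau$, so $V_\ell\ge\frac15$ by (4.14). The signs of $U$ and $V$ on its sides give an equilibrium $c$. The Jacobian determinant is negative, so $c$ is a saddle. The form $\mathcal Q=\Delta\ell^2-4\Delta\xi^2$ satisfies

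$$\tfrac12\dot{\mathcal Q}\ge\tfrac15\Delta\ell^2-|\Delta\ell\,\Delta\xi|+\tfrac85\Delta\xi^2,$$

and the right side is positive definite. Hence $c$ is the only orbit that remains in this rectangle for all time.

Relative to $c$, the unstable separatrices have $\mathcal Q>0$ and opposite signs of $\Delta\ell$. One leaves through the bottom and converges to $p$, and the other leaves $\mathcal N$ through the top. The stable separatrices have $\mathcal Q<0$. In backward time they leave through opposite vertical sides.

**Step 2. Passage between strips.** We claim that an orbit leaving $\Sigma^\pm$ toward $\Sigma^0$ with $k\le2d$ converges to $p$.

The passage takes time $O(\log(1/d))$. Between the strips, (4.12) gives $\max(\bar b,0)=O(|U|)$. Indeed, the leading term of $\bar b$ vanishes at the centers of $\Sigma^\pm$ and is negative near $\Sigma^0$. So $\bar b$ raises $\ell$ by at most $O(1)$ during the passage.

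As long as $k\le\sqrt d$, the term $k$ raises $\ell$ by $O(\sqrt d\log(1/d))$. Since $d(\log k)/d\ell\le2$, the quantity $k$ stays $O(d)$ and never reaches $\sqrt d$. The orbit thus enters $\Sigma^0$ with $k<\frac14$, and Step 1 proves the claim.

**Step 3. The outer strips.** The strips $\Sigma^\pm$ are translates of each other, so we drop the superscript. In $\Sigma$ we have $|\bar b|<d$, and hence $V>0$ wherever $k\ge d$. The rectangle $R=\Sigma\cap\{k\le2d\}$ is backward invariant, and all equilibria in $\Sigma$ have $k<d$. In $R$ we have $U_\xi=\frac12+O(d)$ and $V_\ell=O(d)$. The trace is positive, so each of the nondegenerate equilibria is a hyperbolic saddle or source.

In the cone $|\Delta\ell|\le4|\Delta\xi|$, (4.14) gives

$$\frac{d}{dt}|\Delta\xi|\ge\tfrac13|\Delta\xi|,\qquad \Big|\frac d{dt}\Delta\ell\Big|\le|\Delta\xi|.$$

The cone is therefore forward invariant, and $|\Delta\xi|$ grows exponentially in it while both solutions stay in $R$. By the same bounds on the Jacobian, the unstable direction of a saddle lies inside the cone. Its unstable separatrices thus leave $R$ through opposite vertical sides, with $|\Delta\ell|\le8d$ and hence $k<2d$. Together with Steps 1 and 2, this proves part 3.

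Let $\Gamma$ be the set of points whose forward orbits stay in $R$. It is the intersection of the decreasing compact connected sets obtained by flowing $R$ backward, so it is compact and connected. No two of its points differ by a nonzero vector in the cone. Hence $\ell$ is injective on $\Gamma$, and $\Gamma$ is an invariant arc. It contains all equilibria of $\Sigma$, and its endpoints are equilibria.

Label these equilibria $e_0,\dots,e_M$ by increasing $\ell$. Then $e_0$ is on the axis, and $M\ge2K$ by Lemma 4.2. The orbit in $\Gamma$ between two consecutive equilibria cannot start at a saddle, because unstable separatrices leave $R$. It also cannot end at a source. So it runs from a source to a saddle, and the two types alternate. A saddle off the axis has both stable separatrices in $\Gamma$, so the endpoint $e_M$ is a source. This proves part 2 and the first half of part 4.

**Step 4. Recurrence and the separatrices of $c$.** A backward orbit in $\Sigma^\pm$ enters $R^\pm$ and accumulates on $\Gamma^\pm$. Its limit set is chain transitive inside this arc, so it is one equilibrium. A backward orbit that stays in $\Sigma^0$ is $p$ or converges to $c$. A forward orbit that stays in $\mathcal N$ lies in $\Gamma^\pm$ or converges to $p$ or $c$. By part 3 there are no connections between saddles, and hence no cycles of connections. The equilibria therefore form a Morse decomposition, which implies part 5 [16].

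Followed backward, the stable separatrices of $c$ enter $R^-$ and $R^+$, one each. By Step 2 they enter through the top. By part 3 their limits are sources. The unstable manifold of $e^\pm_{M-1}$ crosses $R^\pm$ from side to side and separates the top from $e_0^\pm,\dots,e_{M-2}^\pm$. The limits are therefore $e_M^\pm$. ∎

## 5 Domain of Attraction Boundaries of the Constructed Systems

### 5.1 Three-Machine System

Let $N\subset\mathbb C\times\mathbb R$ be the solid cylinder obtained by rotating $\mathcal N$ about the axis.

We use the standard persistence theorem for a hyperbolic zero $y_0$ of a vector field [17, Chapter IV]. There is a neighborhood $O$ of $y_0$ such that, after any time-dependent perturbation that is small in $C^1$ in space, uniformly in time, exactly one solution stays in $O$ for all time. This solution is hyperbolic, with the same stable and unstable dimensions. Its local stable and unstable manifolds are graphs that converge uniformly to those of $y_0$ as the perturbation tends to zero.

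**Theorem 5.1.** *There is $\sigma>0$ such that the following holds for $0<\epsilon\le1$. Suppose that a complete $C^2$ vector field on $\mathbb R^3$ is, in a chart around $N$, a positive function times (4.10). Then it satisfies conclusions 2 and 3 of Theorem 3.3.*

*Proof.* The positive factor does not change orbits, so we work with (4.10).

**Step 1. Critical elements.** In the rotating frame $e^{-it}w$ and the slow time $\epsilon t$, (4.10) becomes $Z$ plus a time-dependent perturbation of $C^1$ size $O(\sigma)$. An equilibrium of (4.9) on the axis is a hyperbolic zero of $Z$, with eigenvalues $U_\xi,\frac12V_\ell,\frac12V_\ell$. Apply the persistence theorem in a rotation-invariant neighborhood. In the original frame the resulting unique solution equals all its time shifts, so it is an equilibrium.

Near the circle over an equilibrium with $\ell>0$, use $\epsilon\vartheta$ as time. We obtain a periodic perturbation of (4.9) of $C^1$ size $O(\sigma)$. Its unique nearby bounded solution is periodic, and gives a hyperbolic periodic orbit of (4.10).

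We keep the names of Theorem 4.3 for these critical elements. The saddles have index one, the sources are repelling, and $p$ is a sink.

**Step 2. The nonwandering set.** For small $\sigma$ the field points outward on $\partial N$, so an orbit that leaves $N$ never returns. By the rotating-frame description, orbits in $N$ project to pseudo-orbits of (4.9) whose errors per unit of slow time tend to zero with $\sigma$. Nonwandering points in $N$ thus project into an arbitrarily small neighborhood of the chain recurrent set. By Theorem 4.3(5), a nonwandering orbit stays in one of the neighborhoods of Step 1. It is therefore one of the critical elements found there.

**Step 3. The boundary.** Call a component of $W^s(Y)\setminus Y$ or $W^u(Y)\setminus Y$ a *branch* of the saddle $Y$. By Step 1, each branch is swept out by the orbits through a point or a closed curve. As $\sigma\to0$, this point or curve converges to a point of the axis or a circle of rotation lying over the corresponding separatrix.

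Each separatrix reaches, in finite forward or backward time, the exterior of $\mathcal N$ or a fixed neighborhood of a sink or source. Continuous dependence shows that parts 3 and 4 of Theorem 4.3 hold for the entire branches.

Near a saddle $Y$, points on one side of the local stable manifold therefore converge to $p$, and points on the other side leave $N$. Since $\mathcal A(p)\subset N$, the manifold $W^s(Y)$ is a face. Each source is the backward limit of a stable branch, so it also lies on the boundary. Conversely, the boundary is an invariant subset of $N$, and by Step 2 each orbit on it converges to a critical element other than $p$. Hence

$$\partial\mathcal A(p)=W^s(c)\ \cup\ \bigcup_{j=0}^M\big(W^s(e_j^-)\cup W^s(e_j^+)\big).\tag{5.1}$$

This compact invariant set lies in the interior of $N$, so A1–A3 hold. The unstable manifold of a source is open. The unstable manifold of a saddle meets (5.1) only in that saddle. So A4 holds as well. The equilibria on the boundary are $e_0^-$ and $e_0^+$, and each chain contains at least $K$ periodic orbits of index one.

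**Step 4. Assumption A5.** We first show that (5.1) is a locally flat surface. This is clear on the faces. Near a source equilibrium, the boundary is a cone over the simple closed curve in which one stable branch meets a small transverse sphere. It is locally flat there by the Schoenflies theorem.

Let $\beta$ be a repelling periodic orbit. Take a small solid torus of revolution $T$ around it, with boundary transverse to the flow. Inside $T$, the set (5.1) consists of $\beta$ and parts of exactly two stable branches. Each branch meets $\partial T$ in a simple closed curve, which winds once around the axis by Step 3.

Parametrize such a curve as $\gamma(r)$, $r\in\mathbb R$, with period one and with the lifted angle $\vartheta$ increasing by $2\pi$ per period. For large $r$, flow $\gamma(r)$ backward until the lifted angle is zero. This gives an injective curve in the section $\vartheta=0$. It converges to the point of $\beta$ in the section, and it contains all nearby points of the branch in the section.

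The two branches and $\beta$ therefore meet the section locally in an arc. Planar arcs are locally flat, and a flow box shows that (5.1) is locally flat along $\beta$.

The surface (5.1) is compact and consists of two discs and finitely many annuli joined in a row, so it is a sphere. By Brown's theorem [18], a locally flat sphere in $\mathbb R^3$ is mapped onto the unit sphere by a homeomorphism of $\mathbb R^3$. The periodic orbits become disjoint Jordan curves, each separating the images of $e_0^-$ and $e_0^+$. A homeomorphism of the unit sphere takes these curves to parallels and the two points to the poles, and it extends radially to $\mathbb R^3$. Under the composition, every stable manifold in (5.1) becomes a point, a circle, or an open subset of the unit sphere. This is A5. ∎

*Proof of Theorem 3.3.* Let $\tau_0$ be small enough for Sections 4.3 and 4.4. The requirements there do not involve $K$. Given $\tau$, $\rho$ and $K$, choose the remaining parameters in the order of Table 1.

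**Table 1.** Order in which the parameters are chosen.

| Step | Choice |
|---|---|
| **S1** | Choose $\kappa$ and $\nu$ by Lemma 4.2. This fixes $Z$ and $N$. |
| **S2** | Choose $\sigma$ by Theorem 5.1. |
| **S3** | Choose $h$ and then $\epsilon\le1$ by Lemma 4.1, with $h$ so small that the error in (4.4) is below $\rho$. |
| **S4** | Add a line with $B_{12}>0$ sufficiently small and $G_{12}=\tau B_{12}$. |

After S3, keep $\epsilon$, the chart and the positive factor fixed. Condition (4.10) is then open in the parameters of (2.2). It survives S4 and all further sufficiently small changes of the parameters. Conclusion 1 holds after S4 and is also open. Theorem 5.1 gives conclusions 2 and 3. ∎

### 5.2 Systems with More Machines

**Corollary 5.2.** *For every $n\ge3$ and every $K$, some $n$-machine system (2.2) has an asymptotically stable equilibrium that satisfies A1–A5 and whose DOA boundary has at least $K$ faces. Its lines can be taken with positive susceptances and arbitrarily small ratios $G_{ij}/B_{ij}$.*

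*Proof.* Take a system from Theorem 3.3 and join each new machine to the reference alone, by a line with ratio $\tau$. With zero net power and a shifted angle, each new equation is $\dot\theta_j=-\lambda\sin\theta_j$ with $\lambda>0$. The new DOA is $\mathcal A(p)\times(-\pi,\pi)^{n-3}$. Its critical elements and their invariant manifolds are products. Hence A1–A4 hold, and the $K$ periodic orbits keep index one.

The homeomorphism of Theorem 5.1, times the identity, maps the closure of the DOA onto the product of a ball and a cube. Each stable manifold becomes a submanifold of one smooth stratum of the boundary of this convex body. The radial homeomorphism onto the unit ball is a smooth embedding on each such stratum. This gives A5. ∎

### 5.3 Second-Order Swing Model

**Corollary 5.3.** *Take a system constructed in the proof of Theorem 3.3 and any $\eta>0$. Replace $H_i$ by $\Lambda H_i$ and set $D_i=2\eta\Lambda H_i$. For all sufficiently large $\Lambda$, the DOA boundary of $(p,0)$ for (2.1) has at least $K$ faces that come from periodic orbits.*

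*Proof.* In the time $t/(\eta\Lambda)$, the equation is $\mu\delta''+\delta'=f(\delta)$, with the original $f$ and $\mu=1/(\eta^2\Lambda)$. Apply Fenichel's theorem [19] on $\mathbb T^3\times\mathbb R^3$. For small $\mu$ there is an attracting invariant $C^2$ graph $\delta'=f_\mu(\delta)$, with $f_\mu\to f$ in $C^1$. A fixed neighborhood of it is foliated by stable fibers. Every solution enters this neighborhood, because $\limsup_{t\to\infty}|\delta'-f(\delta)|=O(\mu)$.

Projection along the fibers thus extends to a continuous open map $\Pi$ from $\mathbb R^6$ onto the graph. It commutes with the flow, and every orbit is asymptotic to its projection. Theorem 5.1 applies to $f_\mu$, whose sink is $p$ because $(p,0)$ lies on the graph. The DOA, its boundary and the stable manifolds for (2.1) are the preimages under $\Pi$ of those for $f_\mu$. The added directions are stable, so the $K$ periodic orbits have index one and give faces. ∎

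## 6 Conclusion

The number of faces in the index-one description of the DOA boundary of the reduced model is at most $\binom{2n}{n}$ for lossless networks and for $n\le2$. From three machines on, arbitrarily small losses make it unbounded, even under A1–A5. A method that locates the index-one elements one by one therefore has no bound on its number of searches in terms of the number of machines. Nor does the number of equilibria on the boundary provide one, since our three-machine examples have only two.

The examples operate under heavy stress. Two line angles are close to $\pm90^\circ$, the lines to the reference are weak, and we give no lower bound on the size of the open parameter sets. Whether the number of faces is bounded for lightly loaded networks with small losses is left open.

## References

[1] S. Wu, C. Zhang, A. Zhu, Y. Liu, J. Lin and Y. Tang. Calculating domain of attraction boundary of power systems based on the gentlest ascent dynamics. arXiv:2605.04197, 2026.

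[2] H.-D. Chiang, M. W. Hirsch and F. F. Wu. Stability regions of nonlinear autonomous dynamical systems. *IEEE Trans. Automat. Control* 33:16–27, 1988.

[3] M. W. Fisher and I. A. Hiskens. Hausdorff continuity of region of attraction boundary under parameter variation with application to disturbance recovery. *SIAM J. Appl. Dyn. Syst.* 21, 2022.

[4] J. Baillieul and C. I. Byrnes. Geometric critical point analysis of lossless power system models. *IEEE Trans. Circuits Syst.* 29:724–737, 1982.

[5] J. Mareček, T. McCoy and M. Mevissen. Power flow as an algebraic system. arXiv:1412.8054.

[6] T. Wang and H.-D. Chiang. On the number of unstable equilibrium points on spatially-periodic stability boundary. *IEEE Trans. Automat. Control* 61(9), 2016.

[7] P. Varaiya, F. Wu and H.-D. Chiang. Bifurcation and chaos in power systems: a survey. Memorandum UCB/ERL M90/98, University of California, Berkeley, 1990.

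[8] J. Yan, A. Ozawa, H. Kori and Y. Sato. Basin metamorphosis in coupled phase oscillators. arXiv:2603.02135, 2026.

[9] M. Bobieński and H. Żołądek. A counterexample to a multidimensional version of the weakened Hilbert's 16th problem. *Mosc. Math. J.* 7:1–20, 2007.

[10] A. Ferragut, J. Llibre and C. Pantazi. Polynomial vector fields in $\mathbb R^3$ with infinitely many limit cycles. *Int. J. Bifurcation Chaos* 23, 2013.

[11] D. Topaj and A. Pikovsky. Reversibility vs. synchronization in oscillator lattices. *Physica D* 170:118–130, 2002.

[12] V. K. Chandrasekar, M. Senthilvelan and M. Lakshmanan. Unusual Liénard-type nonlinear oscillator. *Phys. Rev. E* 72:066203, 2005.

[13] F. Marquardt, J. G. E. Harris and S. M. Girvin. Dynamical multistability induced by radiation pressure in high-finesse micromechanical optical cavities. *Phys. Rev. Lett.* 96:103901, 2006.

[14] J. A. Sanders, F. Verhulst and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

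[15] M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[16] C. Conley. *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[17] J. K. Hale. *Ordinary Differential Equations*, 2nd ed. Krieger, 1980.

[18] M. Brown. Locally flat imbeddings of topological manifolds. *Ann. of Math.* 75:331–341, 1962.

[19] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31:53–98, 1979.
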